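# Fast Convergence of Lipschitz-Constrained Maximum Likelihood Estimators at Smooth Densities in Dimension Four and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how fast the maximum likelihood estimator over the $\kappa$-Lipschitz densities converges when the actual density is smooth. The densities are defined on a convex body in $\mathbb R^d$, $d\ge4$, and the actual one is bounded away from zero and has Lipschitz modulus strictly below $\kappa$. If its gradient is Lipschitz continuous, then the error is of order $n^{-1/d}$, both in total variation and uniformly on interior balls. This is polynomially faster than the minimax rate $n^{-1/(d+2)}$ of the class over which the likelihood is maximized. For $d=4$ it is the minimax rate for twice differentiable densities. At interior points of Hölder smoothness $s\in(1,2)$, the error is at most of order $n^{-s/(2d)}$, and this exponent is sharp over the Hölder class. Rates for modes and their heights follow. The proofs treat the optimality conditions as a nonlinear elliptic equation on a random partition.

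**Keywords:** nonparametric density estimation, maximum likelihood, Lipschitz constraint, rates of convergence, modes, semi-discrete optimal transport, stochastic homogenization.

## 1 Introduction

A bound on the slope is among the simplest pieces of side information about a density. Royset and Wets [15, Section 4.4] propose to maximize the likelihood under such a bound, and they use the resulting estimator as a base to which other constraints are added. Their theory gives consistency of the estimator and of its modes, but no rates. In this article, we ask how accurate the estimator is when the actual density is smooth and the bound has been chosen with room to spare.

The available evidence is discouraging. For $d\ge3$ the Lipschitz class is far too large for the entropy integral to converge, and minimum contrast estimators can then miss the minimax rate [2, 10]. For Lipschitz least-squares regression in these dimensions, Peng [14] and Wang [18] show that the worst-case error has order $n^{-1/(2d)}$ in the supremum norm and in $L^2$, respectively. The minimax rate in $L^2$ is $n^{-1/(d+2)}$. The loss is due to bias, because the standard deviation is at most of the minimax order [11, 18]. Wang also finds the rate $n^{-2/(3d-1)}$, $d\ge4$, at a linear function whose slope equals the imposed bound. Lower bounds for least squares at individual regression functions appear in [12], and local rates in one dimension in [16]. None of these results determines the multivariate rate at a smooth function with slope strictly below the bound.

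We find that for $d\ge4$ the rate of the density estimator at such a function is $n^{-1/d}$, up to logarithmic factors. This is the square of the worst-case rate just quoted. The estimator thus exploits smoothness that it has not been told about, although its own graph consists of $n$ cones of the largest permitted slope.

The cones are in fact the reason. Each observation owns the cell on which its cone is highest, and optimality prescribes the volume of that cell. A cone that rises takes volume from its neighbors, which must then rise as well. This interaction resembles diffusion with a coefficient of order $n^{-1/d}$. Heuristically, it makes the estimator act as a second-order kernel smoother with bandwidth $n^{-1/(2d)}$.

Two difficulties stand between this picture and a proof. First, the diffusion coefficients depend on the solution and may be very large where cells are long. We therefore prove a stability estimate that needs only a lower bound on the coefficients, and combine it with the coupling of Marton [13]. In an auxiliary periodic model with Poisson sampling, this confines the fluctuations to order $n^{-1/d}$, up to logarithms, with no smoothness beyond Lipschitz continuity. Second, the bias is governed by an effective equation that we cannot compute. We avoid that equation by moving the sample along flows that preserve its distribution.

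Several ingredients have precursors. The description by cones parallels the tent functions of log-concave estimation [3]. The link between cell volumes and graph Laplacians is familiar from semi-discrete optimal transport [9], and our coercivity estimate uses the transport density of [6]. The level-set iteration is of the kind in [17], and the passage from the periodic model to a convex body resembles the perturbed test function method [5]. Bounding fluctuations through Green functions is standard in stochastic homogenization [8]. Dimension four is also critical for surfaces with uniformly convex interaction in a random field [4].

In summary, given independent random vectors $X^1,\dots,X^n$ with density $f^0$ on a convex body $S\subset\mathbb R^d$, $d\ge4$, we study

$$\hat f^n\in\operatorname{argmax}\Big\{\sum_{j=1}^n\log f(X^j)\;:\;f\ge0,\ \int_Sf=1,\ |f(x)-f(x')|\le\kappa|x-x'|\ \ \forall x,x'\in S\Big\}.\tag{1}$$

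When $f^0$ is positive with modulus below $\kappa$, we bound the error at interior points of smoothness $s\in(1,2]$ by $n^{-s/(2d)}$ times a power of $\log n$, and we show that the exponent is sharp.

Section 2 describes the estimator through its cells. Section 3 analyzes the periodic model and proves the main results. Section 4 treats total variation, plug-in estimators, and additional constraints. Two deterministic lemmas are proved in the appendix.

## 2 Framework

Throughout, $d\ge4$, $\kappa>0$, and $S\subset\mathbb R^d$ is compact and convex with nonempty interior. The space $M$ is either $S$ or the torus $\mathbb R^d/\mathbb Z^d$. We write $|x-z|$ for Euclidean distance in $M$, $B(x,t)$ for closed balls, and $|E|$ for Lebesgue measure.

Positive constants $c,C$ may change from line to line. They depend only on $d$, $S$, the Lipschitz moduli, and the parameters $\alpha,s,L,A$ introduced below. Asymptotic statements hold once $n$ or $N$ exceeds a threshold with the same dependence.

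### 2.1 Tents and Cells

For a finite set $\omega\subset M$ and heights $y\in(0,\infty)^\omega$, let

$$k_z(x):=y_z-\kappa|x-z|,\qquad u:=\max\big\{0,\max_{z\in\omega}k_z\big\},\qquad C_z:=\{x\in M: u(x)=k_z(x)>0\}.$$

The *cells* $C_z$ cover $\{u>0\}$. They overlap only in null sets, because $|x-z|-|x-z'|$ has null level sets for $z\ne z'$.

**2.1 Proposition** (tents) *For every $N>0$ there is a unique $y$ such that*

$$Ny_z|C_z|=1\quad\text{for all }z\in\omega.\tag{2}$$

*The corresponding $u$, called the tent of $(\omega,N)$, has $u(z)=y_z$. If $x\in C_z$, then every shortest segment from $z$ to $x$ lies in $C_z$, and $u$ decreases along it at rate $\kappa$.*

**Proof.** The function $I(y):=\int u$ is convex and differentiable with $\partial I/\partial y_z=|C_z|$. The function $NI(y)-\sum\log y_z$ is strictly convex and has compact sublevel sets in $(0,\infty)^\omega$. Its unique stationary point is characterized by (2). For $x'$ on a shortest segment from $z$ to $x\in C_z$, we have $k_z(x')\le u(x')\le u(x)+\kappa|x-x'|=k_z(x')$. Since $C_z\ne\emptyset$, this proves the remaining claims. □

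The tent of the empty set is zero. We put $T(x):=z$ for $x\in C_z$, breaking ties measurably. For every $\kappa$-Lipschitz function $v$, Proposition 2.1 gives

$$(v-u)(T(x))\le(v-u)(x).\tag{3}$$

In the next lemma, one tent may be defined on $S$ and the other on the torus. A ball in $S$ of radius less than $1/2$ is identified with its image in the torus.

**2.2 Lemma** (comparison) *Let $u,u'$ be the tents of $(\omega,N)$ and $(\omega',N')$, and let $B$ be a ball common to their domains. If $\omega\cap B\subset\omega'$, $N\ge N'$, and $u\le u'$ on $\partial B$, then $u\le u'$ on $B$.*

**Proof.** Suppose that $E:=\{x\in B:u(x)>u'(x)\}$ is nonempty. Along the segment from $x\in E$ to $T(x)$, the difference $u-u'$ does not decrease while the segment is in $B$. The segment therefore never reaches $\partial B$, and $T(x)\in E$. For the same reason, the cell $C_z'$ of $u'$ lies in $E$ whenever $z\in\omega'\cap E$. Thus $\omega\cap E\neq\emptyset$ and

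$$\sum_{z\in\omega\cap E}\frac1{N'u'(z)}\le|E|\le\sum_{z\in\omega\cap E}\frac1{Nu(z)}.$$

Each term on the left exceeds its counterpart on the right, a contradiction. □

We say that $(\omega,N)$ is *$(r,\eta)$-regular* for $f$ if $M$ can be partitioned, up to a null set, into sets $A_z\subset B(z,r)$, $z\in\omega$, with $\big|Nf(z)|A_z|-1\big|\le\eta$.

**2.3 Lemma** (crude bound) *Let $f$ be $\kappa$-Lipschitz with $\alpha\le f\le1/\alpha$ for some $\alpha>0$. If $(\omega,N)$ is $(r,\eta)$-regular for $f$ and $r,\eta$ are sufficiently small, then its tent satisfies*

$$\|u-f\|_\infty\le C\big(\eta+\sqrt{r\log(1/r)}\big).$$

**Proof.** For $t>0$, let $E_t:=\{u-f>t\}$ and $F_t:=\{f-u>t\}$. By (3), $E_t$ is covered by the cells of the points in $\omega\cap E_t$, and $F_t$ contains the cells of the points in $\omega\cap F_t$. Comparing $|C_z|$ with $|A_z|$ by means of (2), we obtain

$$|E_t|\le\frac{|E_{t-2\kappa r}|}{(1+\alpha t)(1-\eta)},\qquad|F_{t+2\kappa r}|\le\frac{1+\eta}{1+\alpha t}|F_t|.$$

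For $C(\eta+r)\le t_0\le1$, iteration gives $|E_{2t_0}|+|F_{2t_0}|\le C\exp(-ct_0^2/r)$. If $\|u-f\|_\infty>2t_0+2\kappa r$, then the left side is at least $cr^d$. This is impossible when $t_0^2\ge Cr\log(1/r)$ with $C$ large. □

### 2.2 Estimators

The standing assumption on the actual density is

$$\alpha\le f^0\le1/\alpha\ \text{ on }S\text{ for some }\alpha>0,\qquad f^0\text{ is }\kappa_0\text{-Lipschitz for some }\kappa_0<\kappa.\tag{4}$$

In statements about $\hat f^n$, we write $\varepsilon:=n^{-1/d}$ and $\ell:=\log n$, and $A>0$ is arbitrary but fixed.

We use one external result, the matching theorem of García Trillos and Slepčev [7, Theorem 1.1]. Consider a density bounded above and away from zero on a bounded connected Lipschitz domain of dimension $d\ge3$. With probability at least $1-n^{-A}$, its distribution can be coupled with the empirical measure so that no mass moves farther than $C(\log n/n)^{1/d}$. Since the distribution has no atoms, the coupling can be taken to be a map.

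**2.4 Proposition** (structure of the estimator) *Under* (4), *problem* (1) *almost surely has a unique solution, which is the tent of $(\{X^1,\dots,X^n\},N)$ for some random $N$. With probability at least $1-n^{-A}$,*

$$N^-:=\frac n{1+\varepsilon\sqrt\ell}\le N\le n\qquad\text{and}\qquad\|\hat f^n-f^0\|_\infty\le H:=\sqrt\varepsilon\,\ell.\tag{5}$$

**Proof.** A feasible $f$ with finite log-likelihood dominates the function $u$ with heights $y_j=f(X^j)$, so $I(y)\le1$. The problem of maximizing $\sum\log y_j$ subject to $I(y)\le1$ has a unique solution. There $I(y)=1$, and the multiplier rule gives (2). The resulting tent solves (1). Any other solution dominates it and has the same integral, and hence equals it.

Suppose that the matching theorem holds with distance $r=C\varepsilon\ell^{1/d}$. Let $P^n$ be the empirical measure and $\Theta:=\sum_j\int_{C_{X^j}}|x-X^j|dx$. Integrating the tent gives $n/N=1+\kappa\Theta$. Moreover,

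$$\frac nN\,P^n(f^0/\hat f^n)=\sum_jf^0(X^j)|C_{X^j}|\le1+\kappa_0\Theta.$$

The ratio $\hat f^n/f^0$ is $C$-Lipschitz, so $P^n(\hat f^n/f^0)\le1+Cr$. Jensen's inequality now gives $1+\kappa\Theta\le(1+\kappa_0\Theta)(1+Cr)$, and thus $\Theta\le Cr$. This proves the bounds on $N$. It also shows that the sample is $(r,Cr)$-regular for $f^0$, and Lemma 2.3 applies. □

The second bound in (5) is a counterpart, for densities, of the worst-case bound in [14]. We need it only as a starting point.

## 3 Rates of Convergence

In Subsections 3.1–3.3, $M$ is the torus, $N$ is deterministic, $\varepsilon:=N^{-1/d}$, and $\ell:=\log N$. The function $f$ is $\kappa$-Lipschitz with $\alpha\le f\le1/\alpha$, and it need not integrate to one. An event is *overwhelming* if it fails with probability at most $C\exp(-c\ell^2)$.

### 3.1 Stability

Partition the torus into a family $\Gamma$ of cubes with side $r:=1/\lceil1/(\varepsilon\ell^{4/d})\rceil$. Then $\varepsilon\le r\le\varepsilon\ell$, and $Nr^d$ is of order $\ell^4$. We call $\omega$ *good* if every $Q\in\Gamma$ contains between $(1-1/\ell)N\int_Qf$ and $(1+1/\ell)N\int_Qf$ of its points. Dividing each cube equally among its points, we see from Lemma 2.3 that

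$$\|u-f\|_\infty\le C/\ell\quad\text{when }\omega\text{ is good}.\tag{6}$$

In particular, $u$ is then bounded away from zero and the cells cover the torus.

Let $v_Q$ denote the average of $v$ on $Q$, and write $Q\sim Q'$ for cubes sharing a face. The next lemma, proved in the appendix, strengthens (3). It requires no bound on the diameters of the cells.

**3.1 Lemma** (coercivity) *If $\omega$ is good, $u$ is its tent, and $u+v$ is $\kappa$-Lipschitz, then*

$$\sum_{Q\sim Q'}(v_Q-v_{Q'})^2\le Cr\Big(N\int(v-v\circ T)+N^{-1}\Big).$$

For $\varphi:\Gamma\to\mathbb R$, define

$$\mathcal E(\varphi):=\sum_{Q\sim Q'}(\varphi_Q-\varphi_{Q'})^2+r\sum_Q\varphi_Q^2.$$

Let $G$ be the inverse of the matrix of $\mathcal E$. That matrix has eigenvalues $r+4\sum_i\sin^2(\pi k_ir)$, $k\in\{0,\dots,1/r-1\}^d$, and $G=\int_0^\infty e^{-rt}p_t\,dt$, where $p_t$ is the transition matrix of the continuous-time random walk on $\Gamma$. Fourier inversion gives

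$$0\le G(Q,Q')\le C,\qquad\sum_{Q'}G(Q,Q')^2\le C\ell,\qquad p_t(Q,Q')\le C(t^{-d/2}+r^d).\tag{7}$$

The middle bound is where $d\ge4$ is essential.

**3.2 Proposition** (stability) *Let $\omega,\omega'$ be good, with tents $u,u'$. Let $\mu$ be the counting measure of their symmetric difference, also viewed as a function on $\Gamma$. Then*

$$\|u-u'\|_\infty\le Cr\ell\,\big(1+\|G\mu\|_\infty\big).$$

**Proof.** Let $w:=u'-u$ and $E_t:=\{w>t\}$ for $t>0$. By (3), $E_t$ contains $\{w\circ T>t\}$ and is covered by the cells $C'_z$ with $z\in\omega'\cap E_t$. Hence, by (2) and (6),

$$0\le N\big(|E_t|-|\{w\circ T>t\}|\big)\le\sum_{z\in\omega'\cap E_t}\frac1{u'(z)}-\sum_{z\in\omega\cap E_t}\frac1{u(z)}\le C\mu(E_t)-ct\,\#(\omega\cap E_t).\tag{8}$$

The oscillation of $w$ on a cube is at most $r_1:=2\kappa\sqrt d\,r$. Take $t\ge g\ge2r_1$ with $\mu(E_t)\ge1$, and set $v:=\min\{(w-t)_+,g\}$. The function $u+v=\min\{\max\{u,u'-t\},u+g\}$ is $\kappa$-Lipschitz. Integration of (8) over the levels in $(t,t+g)$ yields

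$$N\int(v-v\circ T)+cg\sum_{z\in\omega}v(z)\le Cg\,\mu(E_t).$$

Define $\varphi_Q:=(v_Q-r_1)_+/(g-r_1)\in[0,1]$. By Lemma 3.1, the first term controls the differences of $\varphi$. The second term controls $\sum\varphi_Q$, since every cube contains a point of $\omega$. Together they give

$$\mathcal E(\varphi)\le Cr\mu(E_t)/g.$$

Let $\mu_1$ be the restriction of $\mu$ to $E_{t+2g}$. Since $\varphi=1$ on every cube meeting that set, the Cauchy–Schwarz inequality gives

$$\mu(E_{t+2g})^2=\langle\varphi,\mu_1\rangle^2\le\mathcal E(\varphi)\langle\mu_1,G\mu_1\rangle\le\mathcal E(\varphi)\,\mu(E_{t+2g})\,\|G\mu\|_\infty.$$

Choose $g=Cr(1+\|G\mu\|_\infty)$ with $C$ large. Then $\mu(E_{t+2g})\le\mu(E_t)/2$ for all $t\ge g$. The total mass of $\mu$ is at most $CN$, so $\mu(E_t)=0$ for some $t\le C\ell g$. For this $t$, (8) shows that $E_t$ contains no point of $\omega$, and hence none of $\omega'$. Therefore $E_t$ is empty. The proof is completed by exchanging $u$ and $u'$. □

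### 3.2 Fluctuations

Now let $\omega$ be a Poisson process with intensity $Nf$. Let $u$ be the tent of $(\omega,N)$ and $m(x):=\mathbb E\,u(x)$. By Bernstein's inequality, the event that $\omega$ is good is overwhelming. Since (2) implies $u\le\#\omega/N+\kappa\sqrt d$, the complement of an overwhelming event contributes less than any power of $1/N$ to the expectations below.

**3.3 Proposition** (uniform concentration) *The event $\|u-m\|_\infty\le\sigma:=\varepsilon\ell^8$ is overwhelming.*

**Proof.** The law $\Pi$ of $\omega$ conditioned on being good is a product over the cubes. Let $\Omega$ be an event with $\Pi(\Omega)\ge\exp(-\ell^2)$. Following [13], we generate $\omega\sim\Pi$ and $\omega'\sim\Pi(\cdot\,|\,\Omega)$ one cube at a time, using at each step a maximal coupling of the two conditional laws. Let $\xi_Q$ indicate disagreement in $Q$, and let $\pi_Q$ be its conditional probability given the earlier steps. Pinsker's inequality and the chain rule for relative entropy give

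$$\mathbb E\sum_Q\pi_Q^2\le\tfrac12\log\big(1/\Pi(\Omega)\big)\le\ell^2.$$

For deterministic $\theta\in[0,1]^\Gamma$, successive conditioning shows that $\mathbb E\exp\sum_Q\theta_Q(\xi_Q-2\pi_Q)\le1$. We apply this to each row of $G$, divided by the constant in (7). By Jensen's inequality and the middle bound in (7),

$$\mathbb E\|G\xi\|_\infty\le C\log\#\Gamma+C\sqrt\ell\;\mathbb E\Big(\sum_Q\pi_Q^2\Big)^{1/2}\le C\ell^{3/2}.$$

Since $\mu\le C\ell^4\xi$, Proposition 3.2 yields $\mathbb E\|u-u'\|_\infty\le C\varepsilon\ell^{15/2}$. Thus conditioning on $\Omega$ changes the mean of $u(x)$ by less than $\sigma/2$. It follows that each of the events $\{\pm(u(x)-\mathbb E_\Pi u(x))>\sigma/2\}$ has $\Pi$-probability below $\exp(-\ell^2)$. A union bound over an $\varepsilon$-net finishes the proof, as $u$ and $m$ are $\kappa$-Lipschitz. □

### 3.3 Bias

We assume in addition that $f$ is smooth and

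$$|\nabla f|\le\kappa_1<\kappa,\qquad\|\nabla^2f\|\le K,\qquad K\ge1.\tag{9}$$

The constants $c,C$ do not depend on $K$.

For a unit vector $e$, let $\Phi_\tau$ be the flow of the vector field $e/f$. It moves points along straight lines, and it preserves the measure $f\,dx$ because $\operatorname{div}(f\cdot e/f)=0$. Consequently, $\Phi_\tau(\omega)$ has the same law as $\omega$.

Let $D(x)$ be a shortest vector from $x$ to $T(x)$, with $D(x)=0$ where $u(x)=0$. The following deterministic lemma is proved in the appendix.

**3.4 Lemma** (response to the flow) *Let $\Phi=\Phi_\tau$ with $|\tau|\le\sqrt d/\alpha$. Suppose that $\omega$ and $\omega'=\Phi(\omega)$ are good, and that each cell of their tents $u,u'$ lies within distance $R:=\varepsilon\ell^9$ of its point. Then:*

*(i) For every $x$,*

$$|(u'-f)(\Phi x)-(u-f)(x)|\le|\tau|\big(\ell^CK\sqrt\varepsilon+C\|u-f\|_\infty\big).$$

*(ii) For every ball $B$ of radius $\sqrt\varepsilon$,*

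$$\frac1{|B|}\int_B|D'\circ\Phi-D|\le|\tau|\,\ell^C\big(K\varepsilon+\sqrt\varepsilon\,\|u-f\|_\infty\big).$$

**3.5 Proposition** (error in the periodic model) *There is a constant $C_0\ge1$ with the following property. If* (9) *holds with $K\le\varepsilon^{-1/2}\ell^{-C_0}$, then the event $\|u-f\|_\infty\le K\varepsilon\ell^{C_0}$ is overwhelming.*

**Proof.** By Proposition 3.3, it suffices to bound $\beta:=\|m-f\|_\infty$. From (6) we know that $\beta\le C/\ell$.

First, we show that the cells are small. Fix $\kappa_2\in(\kappa_1,\kappa)$ and let

$$\Delta(f):=\max_{x,x'}\big\{m(x')-m(x)-\kappa_2|x-x'|\big\}.$$

Suppose that $\Delta(f)\le\varepsilon$. On the event in Proposition 3.3, every $x\in C_z$ satisfies

$$\kappa|x-z|=u(z)-u(x)\le\kappa_2|x-z|+\varepsilon+2\sigma,$$

and thus $|x-z|\le R$. The hypotheses of Lemma 3.4 therefore hold on an overwhelming event, for each $e$ and $\tau$. Any $x'$ equals $\Phi_\tau x$ for some $e$ and some $|\tau|\le|x-x'|/\alpha$. Since $u$ and $u'$ have the same law, taking expectations in part (i) gives

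$$|(m-f)(x')-(m-f)(x)|\le|x-x'|\big(\ell^CK\sqrt\varepsilon+C\beta\big)+N^{-1}.\tag{10}$$

If $C_0$ is large, the factor in parentheses tends to zero. We have shown that $\Delta(f)\le\varepsilon$ implies $\Delta(f)\le N^{-1}<\varepsilon$.

This implication also holds for each $f_\theta:=(1-\theta)\alpha+\theta f$, $\theta\in[0,1]$. The series expansion of a Poisson expectation shows that $\theta\mapsto\Delta(f_\theta)$ is continuous. It vanishes at $\theta=0$, where $m$ is constant by translation invariance. Hence $\Delta(f)\le N^{-1}$. In particular, (10) holds, and so do the hypotheses of Lemma 3.4 on overwhelming events.

Second, we bound a local average of $m-f$. Let $x_0$ maximize $|m-f|$ and put $\rho:=\sqrt\varepsilon$. Let $\chi$ be a smooth probability density supported in $B(x_0,\rho)$ with $|\nabla^k\chi|\le C\rho^{-d-k}$ for $k\le2$. When $\omega$ is good and $|D|\le R$, (2) and Taylor's formula give

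$$\frac1N\sum_{z\in\omega}\frac{\chi(z)}{u(z)}=\int\chi(x+D(x))\,dx=1+\int\nabla\chi\cdot D+O(R^2/\rho^2).$$

We replace $u$ by $m$, at a cost of $O(\sigma)$, and take expectations. With $J:=\mathbb ED$, this leads to

$$\Big|\int\chi\,\frac{f-m}m\Big|\le\sum_{i=1}^d\Big|\int J_i\,\partial_i\chi\Big|+\varepsilon\ell^C.$$

Let $e$ be the $i$th coordinate vector and $\tau=N^{-2}$. Because the flow preserves $f\,dx$,

$$\int J_i\,\partial_i\chi+O(N^{-1})=\frac1\tau\int(\chi\circ\Phi_\tau-\chi)J_if=\frac1\tau\int\chi\,(J_i\circ\Phi_{-\tau}-J_i)f.$$

Taking expectations in Lemma 3.4(ii), we bound the right side in absolute value by $\ell^C(K\varepsilon+\sqrt\varepsilon\beta)$. By (10), the oscillation of $m-f$ on $B(x_0,\rho)$ has a bound of the same form. Thus $\beta\le\ell^C(K\varepsilon+\sqrt\varepsilon\beta)$, and the last term can be absorbed on the left. The exponents $C$ do not depend on $C_0$, so the conclusion holds for $C_0$ large. □

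### 3.4 Main Results: Upper and Lower Bounds

We return to the estimator (1) and to the notation $\varepsilon=n^{-1/d}$, $\ell=\log n$. For $s\in(1,2]$ and $L>0$, we say that $f^0$ is *$(s,L)$-smooth at $x$ with radius $t$* if $B(x,t)\subset S$ and, for some $p\in\mathbb R^d$,

$$|f^0(x')-f^0(x)-p\cdot(x'-x)|\le L|x'-x|^s\quad\text{for all }x'\in B(x,t).$$

**3.6 Theorem** (local rate of convergence) *Suppose that $d\ge4$ and* (4) *holds. Fix $s\in(1,2]$ and $L,A>0$. For all large $n$, with probability at least $1-n^{-A}$,*

$$|\hat f^n(x)-f^0(x)|\le(\log n)^C\big(n^{-s/(2d)}+n^{-3/(2d)}\,t^{-2}\big)$$

*simultaneously for all $x$ and $t>0$ such that $f^0$ is $(s,L)$-smooth at $x$ with radius $t$.*

**Proof.** We work on the event (5), with $A+1$ in place of $A$, and first fix one pair $(x_0,t)$. After a translation, $x_0=0$. Shrinking the ball if necessary, we may assume that $t\le t_0$ for a small constant $t_0$. We may also assume that $t\ge\sqrt\varepsilon\,\ell^{C_0+1}$, since otherwise (5) gives the claim. The vector $p$ satisfies $|p|\le\kappa_0$.

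*Barriers.* Choose small constants $\delta$ and $t_1<1/2$. If $t_0$ is small enough, there is a smooth $\zeta:\mathbb R^d\to[0,1]$ that equals one on $B(0,t_0)$, vanishes outside $B(0,t_1)$, and satisfies $|x||\nabla\zeta(x)|\le\delta$. A suitable function of $\log|x|$ will do. Fix also a smooth $\psi:\mathbb R^d\to[0,1]$ with $\psi(0)=0$ and $\psi(x)=1$ for $|x|\ge1$. On $[-1/2,1/2]^d$, define

$$f^\pm(x):=f^0(0)+\zeta(x)\big[p\cdot x\pm L(|x|^2+\varepsilon)^{s/2}\big]\pm\big[\varepsilon\ell+3H\psi(x/t)\big].$$

These are smooth functions on the torus. Since $s>1$ and $H/t\to0$, we can choose $\delta$ and $t_1$ so that they take values in $[\alpha/2,2/\alpha]$ and satisfy (9) with $\kappa_1=(\kappa_0+\kappa)/2$ and

$$K=C\big(\varepsilon^{s/2-1}+H/t^2\big)=o\big(\varepsilon^{-1/2}\ell^{-C_0}\big).$$

Here $C_0$ is the constant of Proposition 3.5 for these parameters. With $B:=B(0,t)$, we have

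$$\pm(f^\pm-f^0)\ge\varepsilon\ell\ \text{ on }B,\qquad\pm(f^\pm-f^0)\ge3H\ \text{ on }\partial B.$$

*Coupling.* Extend the sample to an infinite sequence and stop it at independent Poisson times with means $n(1\pm\varepsilon)$. Except with probability $2\exp(-cn\varepsilon^2)$, the sample then lies between two Poisson processes with intensities $n(1\pm\varepsilon)f^0$. On $B$,

$$nf^-\le n(1-\varepsilon)f^0\qquad\text{and}\qquad n(1+\varepsilon)f^0\le N^-f^+.$$

We thin the smaller process in $B$, add independent points to the larger one, and generate independent points on the rest of the torus. This produces Poisson processes $\omega^-$ and $\omega^+$ on the torus, with intensities $nf^-$ and $N^-f^+$, such that

$$\omega^-\cap B\subset\{X^1,\dots,X^n\}\cap B\subset\omega^+$$

on an overwhelming event.

*Comparison.* Let $u^-$ and $u^+$ be the tents of $(\omega^-,n)$ and $(\omega^+,N^-)$. By Proposition 3.5, the event

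$$\|u^\pm-f^\pm\|_\infty\le CK\varepsilon\ell^{C_0}\le H$$

is overwhelming. In view of (5), we then have $u^-\le\hat f^n\le u^+$ on $\partial B$. Since $N^-\le N\le n$, Lemma 2.2 extends these inequalities to $B$. At the center,

$$|\hat f^n(0)-f^0(0)|\le L\varepsilon^{s/2}+\varepsilon\ell+CK\varepsilon\ell^{C_0}\le\ell^C\big(\varepsilon^{s/2}+\varepsilon^{3/2}t^{-2}\big).$$

*Uniformity.* It suffices to consider $O(\ell)$ dyadic radii and, for each, a maximal $\varepsilon$-separated set of admissible centers, because $\hat f^n-f^0$ is $2\kappa$-Lipschitz. The event (5) is common to these $O(n\ell)$ pairs, and all other events used above are overwhelming. A union bound completes the proof. □

Smoothness is required only near the point of interest. The exponent $s/(2d)$ is sharp for every $s$, and for $s=2$ it is sharp at every single density.

**3.7 Theorem** (lower bounds) *Let $d\ge4$ and $A>0$. Each of the following holds for large $n$ with probability at least $1-n^{-A}$.*

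*(i) Under* (4), *$\|\hat f^n-f^0\|_1\ge cn^{-1/d}$. Moreover, $\sup_B|\hat f^n-f^0|\ge cn^{-1/d}$ for any fixed ball $B\subset S$.*

*(ii) Given $s\in(1,2)$, $L>0$, and $x_0\in\operatorname{int}S$, there is a density $f^0$, depending on $n$, for which*

$$f^0(x_0)-\hat f^n(x_0)\ge c\,n^{-s/(2d)}(\log n)^{-3s}.$$

*It satisfies* (4) *with fixed constants and is $(s,L)$-smooth at each interior point $x$ with radius $\operatorname{dist}(x,\partial S)$.*

**Proof.** For (i), the event (5) ensures that the cells cover $S$. Let $\lambda(\theta)$ be the length of $C_z$ in the direction $\theta$ from $z$. Along this ray, $\hat f^n-f^0$ decreases at rate at least $\kappa-\kappa_0$. Polar coordinates and Jensen's inequality give

$$\int_{C_z}|\hat f^n-f^0|\ge c\int\lambda(\theta)^{d+1}d\theta\ge c|C_z|^{1+1/d}.$$

By (2) and (5), every cell has volume at least $c/n$, and summation proves the first claim. Every cell also has a ray of length at least $c\varepsilon$. The second claim follows by considering a sample point in the ball concentric with $B$ and of half its radius.

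For (ii), let $x_0=0$, $h:=\sqrt\varepsilon\,\ell^{-3}$, and $b:=ch^s$. Take

$$f^0:=a+b\big(1-\psi(\cdot/h)\big),$$

where $\psi$ is as above and the constant $a$ normalizes the integral. For small $c$, this density has the stated properties. Let $f^+:=a+\varepsilon\ell+3H\psi(\cdot/t)$ with $t$ small and fixed. Let $\omega^+$ be a Poisson process on the torus with intensity $N^-f^+$, and let $\omega^{++}$ be its union with an independent Poisson process of intensity $2nb$ on $B(0,h)$. The event that both are good for $f^+$ is overwhelming.

By the last bound in (7), the sum of a row of $G$ over any $k$ cubes is at most

$$\int_0^\infty e^{-r\tau}\min\{1,Ck(\tau^{-d/2}+r^d)\}\,d\tau\le C\big(k^{2/d}+kr^{d-1}\big).$$

The ball $B(0,h)$ meets $O((h/r)^d)$ cubes. By Bernstein's inequality, the counting measure $\mu$ of the added points therefore satisfies $\|G\mu\|_\infty\le C(\ell^2+b\ell^4h^2/r^2)$ on an overwhelming event. Propositions 3.2 and 3.5 show that the tent of $(\omega^{++},N^-)$ obeys

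$$\|u^{++}-f^+\|_\infty\le\varepsilon\ell^C+Cb/\ell=o(b),$$

where we used $s<2$. As in the preceding proof, $\omega^{++}$ can be coupled to contain the sample in $B(0,t)$, and $u^{++}\ge\hat f^n$ on the boundary of this ball. Lemma 2.2 gives $\hat f^n(0)\le a+o(b)$, whereas $f^0(0)=a+b$. □

## 4 Applications

In this section, $d\ge4$, (4) holds, and $\nabla f^0$ is Lipschitz continuous on $\operatorname{int}S$. Conclusions hold for large $n$ with probability at least $1-n^{-A}$, and constants may also depend on $f^0$ and on the fixed sets involved.

### 4.1 Total Variation and Uniform Error

**4.1 Corollary** (exact rate up to logarithms) *For every fixed closed ball $B\subset\operatorname{int}S$, both $\|\hat f^n-f^0\|_1$ and $\sup_B|\hat f^n-f^0|$ lie between $cn^{-1/d}$ and $n^{-1/d}(\log n)^C$.*

**Proof.** The lower bounds are in Theorem 3.7(i). Theorem 3.6 with $s=2$ and $t=\operatorname{dist}(x,\partial S)$, together with (5), bounds the error at $x$ by

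$$\ell^C\big(\varepsilon+\min\{\sqrt\varepsilon,\ \varepsilon^{3/2}t^{-2}\}\big).$$

This gives the uniform bound. The points of $S$ within distance $t$ of $\partial S$ have measure at most $Ct$, so the integral of the minimum is $O(\varepsilon)$. □

The minimax rates in total variation are $n^{-1/(d+2)}$ for Lipschitz densities and $n^{-2/(d+4)}$ for densities with a Lipschitz gradient; see for example [19]. The rate $n^{-1/d}$ is always faster than the first. It equals the second for $d=4$, where any fixed $\kappa>\kappa_0$ thus gives an estimator that is rate optimal up to logarithms. For $d\ge5$, it is slower than the second.

### 4.2 Modes and Related Quantities

**4.2 Corollary** (plug-in estimators) *Suppose that $f^0(x^\star)-f^0(x)\ge c|x-x^\star|^2$ on $S$ for some $x^\star\in\operatorname{int}S$. Then*

$$|\sup\hat f^n-\sup f^0|\le n^{-1/d}(\log n)^C.$$

*Moreover, every near-mode $\hat x$, in the sense that $\hat f^n(\hat x)\ge\sup\hat f^n-n^{-1/d}$, satisfies*

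$$|\hat x-x^\star|\le n^{-1/(2d)}(\log n)^C.$$

**Proof.** By (5), all near-modes lie in a fixed interior ball around $x^\star$. On that ball the error is at most $\varepsilon\ell^C$. This bounds the error in height and gives $c|\hat x-x^\star|^2\le\varepsilon+2\varepsilon\ell^C$. □

For $d=4$, the rate $n^{-1/8}$ is the minimax rate $n^{-1/(d+4)}$ for locating a quadratic mode [1].

### 4.3 Additional Constraints and Limitations

The results carry over when (1) is supplemented by constraints that hold throughout a supremum-norm neighborhood of $f^0$. Examples from [15] are pointwise bounds with a margin, and restrictions of moments or of the height of the mode to sets with the actual values in their interiors. By (5), $\hat f^n$ satisfies such constraints and hence also solves the more constrained problem. Active constraints, such as a prescribed location of the mode, are not covered.

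We have not optimized the powers of the logarithm. The case $\kappa_0=\kappa$ is excluded, and the linear example in [18] suggests that the rate is then different. We also leave dimension three open. There the sum of squares in (7) has order $r^{-1/2}$. This suggests the rate $n^{-1/4}$, but it no longer yields the bound on the cells that Lemma 3.4 requires.

## A Proofs

**Proof of Lemma 3.1:** Write points of $C_z$ as $x=z+t\theta$ with $0\le t\le\lambda(\theta)$, and let $a(x):=\lambda(\theta)-t$ be the remaining length of the ray. Almost everywhere, $\nabla u=-\kappa\theta$ and $|\nabla u+\nabla v|\le\kappa$. Hence $\theta\cdot\nabla v\ge|\nabla v|^2/(2\kappa)$. In polar coordinates,

$$\int_{C_z}(v-v(z))=\int\!\!\int_0^{\lambda(\theta)}\theta\cdot\nabla v(z+t\theta)\,\frac{\lambda(\theta)^d-t^d}{d}\,dt\,d\theta\ge\frac1{2\kappa}\int_{C_z}a|\nabla v|^2.\tag{11}$$

Let $U=Q\cup Q'$ with $Q\sim Q'$, and let $0<\tau<\varepsilon$. Move each point with $t>\tau$ a distance $\tau$ toward the point of its cell. Outside a null set this map is injective, and its image lies in $\{a\ge\tau\}$. Its Jacobian is $(1-\tau/t)^{d-1}\ge1-(d-1)\tau/t$, and this lower bound is nonpositive for $t\le\tau$. Points of $U$ farther than $\tau$ from $\partial U$ stay in $U$. Since $t\ge\operatorname{dist}(x,\omega)$,

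$$|U\cap\{a<\tau\}|\le C\tau r^{d-1}+(d-1)\tau\int_U\frac{dx}{\operatorname{dist}(x,\omega)}\le\frac{C\tau r^d}\varepsilon.$$

For the last inequality, the balls $B(z,\varepsilon)$ around the $O(Nr^d)$ nearby points contribute $O(Nr^d\varepsilon^{d-1})$ to the integral, and elsewhere the integrand is at most $1/\varepsilon$. The final bound holds trivially for $\tau\ge\varepsilon$.

With $\bar a:=\max\{a,N^{-2}\}$, it follows that

$$\int_U\frac1{\bar a}=\int_{N^{-2}}^\infty|U\cap\{a<\tau\}|\,\frac{d\tau}{\tau^2}\le\frac{Cr^d\ell}\varepsilon.$$

Now $|v_Q-v_{Q'}|\le r^{1-d}\int_U|\nabla v|$, so the Cauchy–Schwarz inequality gives

$$(v_Q-v_{Q'})^2\le\frac{Cr^{2-d}\ell}\varepsilon\int_U\bar a|\nabla v|^2\le CrN\int_U\bar a|\nabla v|^2.$$

We sum over adjacent cubes and use (11) and $|\nabla v|\le2\kappa$. □

**Proof of Lemma 3.4:** We may assume that $\tau\ne0$. Write $\omega=\{z_i\}$ and $z_i'=\Phi z_i$, and index heights, cones, and cells accordingly.

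*Change of the cones.* The field $e/f$ is $C$-Lipschitz. Thus $|\Phi x-x|\le C|\tau|$, and by Gronwall's inequality the derivatives of $\Phi$ and $\Phi^{-1}$ are within $C|\tau|$ of the identity. The function $F:=f\circ\Phi-f$ therefore satisfies $|F|\le C|\tau|$ and $|\nabla F|\le C|\tau|K$. For $z$ near $x$, the unit vectors along $\Phi x-\Phi z$ and $x-z$ differ by $O(|\tau|)$. Consequently,

$$h(x,z):=F(z)-\kappa\big(|\Phi x-\Phi z|-|x-z|\big)$$

is $\gamma$-Lipschitz in $z\in B(x,CR)$, where $\gamma:=C|\tau|K$, and $h(x,x)=F(x)$. With $w_i:=y_i'-y_i-F(z_i)$,

$$k_i'(\Phi x)=k_i(x)+w_i+h(x,z_i).\tag{12}$$

*Exchange of volume.* Let $\tilde C_i:=\Phi^{-1}(C_i')\subset B(z_i,CR)$. For $i\ne j$, put $V_{ji}:=|C_j\cap\tilde C_i|$ and $\delta_{ij}:=|z_i-z_j|$. If $V_{ji}>0$, then $\delta_{ij}\le CR$. Since $\omega$ is good, each point has at most $\ell^C$ such partners. By (12),

$$0\le k_j(x)-k_i(x)\le w_i-w_j+\gamma\delta_{ij}\qquad\text{on }C_j\cap\tilde C_i.$$

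In the coordinates $t=|x-z_i|$ and $t'=|x-z_j|$, the volume element is a constant multiple of $\varrho^{d-3}\,t\,t'\,\delta_{ij}^{-1}dt\,dt'$, where $\varrho\le t$ is the distance to the line through $z_i$ and $z_j$. The last display confines $t-t'$ to an interval, and $t,t'\le CR$. Therefore

$$V_{ji}\le\frac{\ell^C}N\,\frac{(w_i-w_j+\gamma\delta_{ij})_+}{\delta_{ij}}.\tag{13}$$

*Balance of volume.* The Jacobian of $\Phi$ is $f/(f\circ\Phi)$. It is $C\gamma$-Lipschitz and bounded above and away from zero. By (2),

$$|\tilde C_i|=\frac{f(z_i')/f(z_i)+O(\gamma R)}{Ny_i'}.$$

Since $f(z_i')y_i-f(z_i)y_i'=F(z_i)(y_i-f(z_i))-f(z_i)w_i$, we obtain

$$\sum_j(V_{ji}-V_{ij})=|\tilde C_i|-|C_i|=-\frac{w_i+b_i}{Ny_iy_i'},\qquad|b_i|\le b:=C\big(\gamma R+|\tau|\,\|u-f\|_\infty\big).\tag{14}$$

*Part (i).* Let $I_t:=\{i:w_i>t\}$ and $\nu(t):=\#I_t$. For $t\ge2b+\gamma\sqrt\varepsilon$, summing (14) over $I_t$ gives

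$$\frac{ct\,\nu(t)}N\le\sum_{i\in I_t,\ j\notin I_t}V_{ij}.$$

By (13), a nonzero term on the right has $w_i\le t+C\gamma R$ and is at most $\ell^C\gamma/N$. Hence $t\,\nu(t)\le\ell^C\gamma\,(\nu(t)-\nu(t+C\gamma R))$, and so

$$\nu(t+C\gamma R)\le\big(1-\sqrt\varepsilon\,\ell^{-C}\big)\nu(t).$$

Since $\nu\le CN$, it vanishes after $\varepsilon^{-1/2}\ell^C$ such steps. The same argument applies to $\{i:w_i<-t\}$, with $V_{ji}$ in place of $V_{ij}$. Thus

$$\max_i|w_i|\le W:=2b+\gamma\sqrt\varepsilon\,\ell^C\le|\tau|\big(\ell^CK\sqrt\varepsilon+C\|u-f\|_\infty\big).$$

For $x\in C_j\cap\tilde C_i$, where now $i=j$ is allowed, (12) places $u'(\Phi x)-u(x)-F(x)$ between $w_j-C\gamma R$ and $w_i+C\gamma R$. This proves (i).

*Part (ii).* Let $B=B(x_0,\rho)$ with $\rho=\sqrt\varepsilon$. Let $\zeta$ be a $\rho^{-1}$-Lipschitz function with values in $[0,1]$ that equals one on $B(x_0,2\rho)$ and vanishes outside $B(x_0,3\rho)$. Put $\zeta_i:=\zeta(z_i)$, $\zeta_{ij}:=\max\{\zeta_i,\zeta_j\}$, and

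$$Y:=\rho^{-d}\sum_{i\ne j}\zeta_{ij}V_{ji}\delta_{ij},\qquad Z:=N\rho^{-d}\sum_{i\ne j}\zeta_{ij}^2V_{ji}^2\delta_{ij}.$$

Multiplying (14) by $\zeta_i^2w_i$ and summing gives

$$\sum_{i\ne j}V_{ji}\big(\zeta_i^2w_i-\zeta_j^2w_j\big)\le CW^2\rho^d.$$

We also have $\zeta_{ij}^2(w_i-w_j)\le\zeta_i^2w_i-\zeta_j^2w_j+2W\zeta_{ij}\delta_{ij}/\rho$. By (13), $NV_{ji}^2\delta_{ij}\le\ell^CV_{ji}(w_i-w_j+\gamma\delta_{ij})$. These three inequalities yield

$$Z\le\ell^C\big(W^2+(\gamma+W/\rho)Y\big).$$

At most $\ell^CN\rho^d$ pairs contribute to $Y$, each with $\delta_{ij}\le CR$. The Cauchy–Schwarz inequality therefore gives $Y^2\le\ell^C\varepsilon Z$, and we conclude that

$$Y\le\ell^C\big(\varepsilon\gamma+\sqrt\varepsilon\,W\big).$$

Finally, for almost every $x\in C_j\cap\tilde C_i$, we have $D(x)=z_j-x$ and $D'(\Phi x)=z_i-x+O(|\tau|R)$. The average of $|D'\circ\Phi-D|$ over $B$ is thus at most $C(Y+|\tau|R)$, which proves (ii). □
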